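# Trading Euler Steps for Endpoint Weights in Decision-Weighted Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-weighted flow matching multiplies each regression loss by a weight attached to the data endpoint. The weight tilts the learned law, and the existing regret bound charges this tilt as a bias. In practice the flow is sampled with finitely many Euler steps, which introduces a second bias. We determine how far the first can cancel the second. For bounded scenarios in a fixed dimension, Lipschitz losses and exact population velocities, we show that

$$
\Theta\!\left(1+\frac{L^2}{\log^2\big(1+\sqrt{(\log W)/L}\,\big)}\right),\qquad L=\log(1/\varepsilon),
$$

Euler steps are necessary and sufficient for regret $\varepsilon$ when the weights may vary by a factor $W\ge2$. Weights in $[1,2]$ thus give optimal regret $\exp(-\Theta(N^{1/3}))$ in $N$ steps, whereas unweighted training cannot beat $1/N$ by more than a logarithmic factor. The upper bound needs no smoothness of the data, and its weights serve all Lipschitz losses at once. The lower bound holds for a single quadratic decision problem.

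## 1 Introduction

A scenario generator for stochastic optimization is judged by the decisions computed from its samples. Xie et al. [1] proposed Decision-Weighted Flow Matching (DW-FM), which gives more training weight to endpoints that matter for the decision. Their regret bound has a fitting term and a *tilting bias*. In that analysis, weighting can help a model of limited capacity, but it has nothing to offer a model that fits perfectly.

The analysis assumes that the flow is integrated exactly, while the experiments of [1] use one Euler step. One step of the population flow returns a point mass at the weighted mean of the data. The sampler therefore has a large bias of its own, and the weights act on it. This suggests a question: *can the tilting bias cancel the Euler bias, and how many steps does a given range of weights save?*

A weight is a weak control. It is one scalar function of the endpoint, the same at all times, and the error it must cancel accumulates as a vector field over all noise levels. We show that weights within a factor of two nevertheless make the Euler method converge faster than any power of the step count. We also identify what limits them. Euler steps leave too much mass at the saddle between two modes, and a rare outcome located there is generated too often.

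Our contributions are the following.

- We determine the step complexity of DW-FM up to dimension-dependent constants, simultaneously for all weight ranges $W\ge2$ (Theorem 5.1).
- We prove the upper bounds in Wasserstein distance for every law on a ball. We also give a reweighting iteration that gains one order of accuracy per round (Theorems 5.3 and 5.4).
- We prove a matching lower bound that covers all time grids and all weights, including weights chosen with knowledge of the loss (Theorem 5.5).
- For mean–CVaR portfolios, we show that the oracle weight of [1], at an explicit strength, has zero regret with one step (Proposition 6.1).

## 2 Related Work

**Weighted Generative Training.** Endpoint-weighted flow matching learns the flow of the tilted law [2,3]. This is normally used to move a model toward a different target [4]. Density ratios have also been used to correct imperfect generators, by reweighting training data [5] or generated samples [6]. Our update is of this kind and resembles Sinkhorn scaling [7]. Our subject is the size of the weights needed to remove discretization error.

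**Discretization of Generative Flows.** The general guarantees we know for the Euler, or DDIM, sampler require a number of steps polynomial in $1/\varepsilon$ [8,9]. We borrow from [8] the method of following a density ratio along trajectories. Polylogarithmic complexity has been obtained by replacing the sampler [10,11,12]. In particular, [10] uses $O(d\log^3(d/\varepsilon))$ score queries and [12] uses $\sqrt d\,\mathrm{polylog}(d/\varepsilon)$. Those results depend better on the dimension than ours and tolerate score error. We keep the plain Euler sampler and obtain matching bounds in $\varepsilon$.

**Adapting the Field to the Solver.** Perturbing a differential equation so that a fixed integrator becomes more accurate is classical [13]. The closest work for generative flows is that of Obzherin and Khrulkov [14], who add marginal-preserving corrections to the velocity. They characterize exactness for affine fixed-shape laws and give sufficient conditions for higher order, but no general existence theorem. We change only the loss weights and cover all bounded laws. Our one-step result is related to decision-optimal point forecasts [15], and our lower bound to the mode interpolation observed in [16].

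## 3 Problem Formulation

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. An *instance* consists of a random context $x$, conditional laws $q_x$ on $\mathbb B$, and losses $\ell_x(z,s)$ that are 1-Lipschitz in $s$. Write $R_x(z;q)=\int\ell_x(z,s)\,q(ds)$, and assume that minimizers over the decision set exist. If the generator has law $\hat q_x$, the solver returns a minimizer $\hat z_x$ of $R_x(\cdot\,;\hat q_x)$ and incurs

$$
\mathrm{Reg}_x=R_x(\hat z_x;q_x)-\min_zR_x(z;q_x).
$$

By [1, Proposition 3.2] and the Lipschitz condition,

$$
\mathrm{Reg}_x\le2\sup_z|R_x(z;q_x)-R_x(z;\hat q_x)|\le2\,\mathsf W_1(q_x,\hat q_x),\tag{1}
$$

where $\mathsf W_1$ is the Wasserstein distance.

Draw $S\sim q_x$, $Z\sim\mathcal N(0,\mathrm{Id})$ and $t\sim\mathrm{Unif}[0,1]$ independently. For a positive weight $w_x$, DW-FM minimizes

$$
\mathbb E\big[w_x(S)\,|v(t,(1-t)Z+tS,x)-(S-Z)|^2\big].\tag{2}
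$$

We use the minimizer over all vector fields, in its version that is continuous for $t\in[0,1)$. The generated law $\hat q_x$ is the output of Euler's method for this field, started at $Z$, on a grid $0=t_0<\dots<t_N=1$. The grid is common to all contexts. The weights have *range $W$* if $\sup w_x\le W\inf w_x$ for every $x$.

**Definition 3.1 (Step complexity).** $N_d(\varepsilon,W)$ is the least $N$ such that every instance admits a grid of at most $N$ steps and weights of range $W$ with $\mathbb E\,\mathrm{Reg}_x\le\varepsilon$.

Throughout, $L=\log(1/\varepsilon)$ and $K=\log W$. The letters $c,C$ denote positive universal constants that may change from line to line. A subscript $d$ allows dependence on the dimension.

## 4 Solver-Calibrated Endpoint Weights

### 4.1 The Weighted Euler Sampler

Fix a context and drop it from the notation. Up to a constant factor, (2) is the unweighted loss for the tilted law $\nu=wq/\int w\,dq$. Set $\tau_k=t_k/(1-t_k)$ and $n=N-1$, so that $\tau_0=0$ and $\tau_N=\infty$. For $k\le n$ define

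$$
I_k(\xi)=-\log\!\int e^{-|\xi-\tau_ks|^2/2}\nu(ds),\qquad
\pi_k(ds\mid\xi)=e^{I_k(\xi)-|\xi-\tau_ks|^2/2}\nu(ds).
$$

Then $I_k\ge0$, and $p_k=(2\pi)^{-d/2}e^{-I_k}$ is the density of $\tau_kS+Z$ for $S\sim\nu$. The measure $\pi_k$ is the corresponding posterior. Let $D_k(\xi)$ be its mean.

At time $t_k$ and position $(1-t_k)\xi$, the optimal velocity is $D_k(\xi)/(1-t_k)-\xi$. Euler's method therefore reads

$$
\xi_0=Z,\qquad \xi_{k+1}=\xi_k+(\tau_{k+1}-\tau_k)D_k(\xi_k)\quad(k<n),\qquad X=D_n(\xi_n).\tag{3}
$$

We write $G(w)$ for the law of the output $X$.

### 4.2 From Density Ratios to Endpoint Weights

An endpoint should be discounted by the factor by which the sampler overproduces it. To make this precise, let $L_d=\log(d/\varepsilon)$ and $\Lambda=C_1dL_d$, with $C_1$ a large universal constant. Use the geometric grid

$$
\tau_1=\varepsilon,\qquad\tau_{k+1}=(1+a)\tau_k\quad(1\le k<n),\qquad\tau_n=\sqrt\Lambda/\varepsilon.\tag{4}
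$$

Let $\rho_k$ be the density of $\xi_k$ when the recursion is started from $\xi_1\sim p_1$. Let $\mathcal G=\{I_n^q\le\Lambda/8\}$, where $I^q_n$ is computed from $q$ instead of $\nu$. Put $r_w=\rho_n/p_n$ on $\mathcal G$ and $r_w=1$ elsewhere. The calibration update is

$$
(\mathcal Tw)(s)=\frac1{\mathbb E\,r_w(\tau_ns+Z)}.\tag{5}
$$

One round trains with the weight $w$ and then replaces it by $\mathcal Tw$.

## 5 Theoretical Analysis

### 5.1 The Step–Weight Tradeoff

**Theorem 5.1.** For every $d\ge1$ there is $\varepsilon_d>0$ such that, for all $\varepsilon\le\varepsilon_d$ and all $W\ge2$,

$$
c\,\Phi\le N_d(\varepsilon,W)\le C_d\,\Phi,\qquad
\Phi=1+\frac{L^2}{\log^2(1+\sqrt{K/L})}.
$$

The order is $L^3/K$ for $K\le L$, and $1+L^2/\log^2(eK/L)$ for $K\ge L$. Without weights the complexity is exponentially larger.

**Proposition 5.2.** For small $\varepsilon$, $N_d(\varepsilon,1)\ge c/(\varepsilon\sqrt L)$.

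| Weight range $W$ | Euler steps for regret $\varepsilon$ |
|---|---|
| $1$ | $\Omega\big(1/(\varepsilon\sqrt L)\big)$ |
| $2$ | $\Theta(L^3)$ |
| $1/\varepsilon$ | $\Theta(L^2)$ |
| $\exp(L^2)$ | $\Theta(L^2/\log^2L)$ |
| $\exp(1/\varepsilon)$ | $\Theta(1)$ |

Most of the saving comes from the first factor of two. A bounded number of steps, on the other hand, requires $\log W$ to grow as a power of $1/\varepsilon$. Theorem 5.1 follows from the next three results.

### 5.2 Upper Bounds

**Theorem 5.3 (Moderate weights).** Let $\varepsilon\le1/3$, $0<K\le L_d$ and $N\ge Cd^2L_d^3/K$. Use the grid (4), and let $q$ be any law on $\mathbb B$.

1. The map $\mathcal T$ has a continuous fixed point $w$ of range $e^K$, and $\mathsf W_1(G(w),q)\le C\varepsilon$.
2. Suppose also that $\beta:=Cd^3L_d^6/N<1$. Then the iterates $w_j=\mathcal T^j1$ have range $e^K$ and satisfy $\mathsf W_1(G(w_j),q)\le C(\varepsilon+\beta^{j+1})$.

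Up to logarithms, $j=0$ gives the usual first-order rate, and each round adds one order.

**Theorem 5.4 (Large weights).** Let $\varepsilon\le\varepsilon_d$ and $C_dL\le K\le1/\varepsilon$. There is a geometric grid of $O_d(L^2/\log^2(K/L))$ steps on which every law $q$ on $\mathbb B$ has a weight of range $e^K$ with $\mathsf W_1(G(w),q)\le C\varepsilon$.

In this regime the Euler density need not be close to the exact one. The proof uses only that a set of sufficiently small tilted mass is rarely generated.

### 5.3 Lower Bound

Let $s_1$ denote the first coordinate of $s$, and consider the task of reporting its first two moments:

$$
\ell(z,s)=\tfrac18\big[(z_1-s_1)^2+(z_2-s_1^2)^2\big],\qquad z\in[-1,1]\times[0,1].\tag{6}
$$

This loss is smooth, 1-Lipschitz in $s$ on $\mathbb B$, and strongly convex in $z$.

**Theorem 5.5.** For every small $\varepsilon$ there is an instance with loss (6), $O(L)$ contexts and three-point conditional laws that has the following property. For every $W\ge2$, every grid and all weights of range $W$, expected regret at most $\varepsilon$ implies $N\ge c\,\Phi$.

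Each conditional law has two heavy atoms and a rare atom halfway between them. The cubic rate arises as follows. Until the rare atom is resolved, the exact flow stretches the neighborhood of the midpoint by a factor $e^{\Theta(L)}$. With $m\ge L$ steps, Euler's method falls short of this stretching by a factor $e^{\Omega(L^2/m)}$, and it overproduces the rare atom by that factor. Weights can repair this only if $m\gtrsim L^2/K$. The contexts impose this cost at $\Theta(L)$ separate scales.

## 6 The One-Step Portfolio-CVaR Case

The portfolio benchmarks of [1] minimize

$$
\mathbb E[-S\cdot z]+\gamma\,\mathrm{CVaR}_\alpha(-S\cdot z)+\eta|z|^2,\qquad \gamma,\eta>0,
$$

over a compact convex set not containing $0$. By [17], this is the minimum over $u\in\mathbb R$ of the expectation of

$$
\ell((z,u),s)=-s\cdot z+\gamma u+\tfrac{\gamma}{1-\alpha}(-s\cdot z-u)_++\eta|z|^2.
$$

Let $(z^\star,u^\star)$ be optimal. The oracle weight of [1] is $w=1+\lambda|\nabla_s\ell((z^\star,u^\star),s)|^2$.

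**Proposition 6.1.** Suppose that $q$ has a density. One-step DW-FM with the oracle weight returns exactly $z^\star$ when

$$
\lambda=\frac{1-\alpha}{(1-\alpha+\gamma)\,|z^\star|^2}.
$$

At this strength the weight is proportional to the dual density of the risk measure. The tilt then restores the risk adjustment that is lost when the generated law collapses to a point. This is a population statement, and we have not tested whether it explains the gains reported in [1].

## 7 Conclusion

Endpoint weights are useful even when the regression is solved exactly, because their tilt can offset the error of the sampler. In each fixed dimension, Theorem 5.1 gives the exchange rate between weight range and Euler steps for all $W\ge2$.

## A Technical Proofs

### A.1 Estimates for One Step

Consider a step from $(\tau,\xi)$ to $((1+a)\tau,\ \xi+a\tau D(\xi))$, with $\tau,a>0$. Let $I$ and $I'$ be the values of $I_k(\xi_k)$ before and after it. In this subsection, expectations are under the posterior at $(\tau,\xi)$. Set

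$$
V=\xi-\tau S,\qquad U=V-\mathbb EV,\qquad A=\mathbb E\,UU^\top.
$$

Since $\nabla D=\tau\operatorname{Cov}(S)$, the step has Jacobian $\mathrm{Id}+aA\succeq\mathrm{Id}$. It is the gradient of a strongly convex function, and hence a diffeomorphism with 1-Lipschitz inverse.

**Lemma A.1.** We have $\operatorname{tr}A\le2I$ and

$$
(1-a)I\le I'\le I+(a+a^2/2)\operatorname{tr}A\le(1+a)^2I.\tag{7}
$$

If $\Lambda\ge1$, $I\le\Lambda$ and $a\Lambda\le1/40$, then

$$
|I'-I-a\operatorname{tr}A|+|\log\det(\mathrm{Id}+aA)-a\operatorname{tr}A|\le Ca^2(\Lambda\operatorname{tr}A+1).\tag{8}
$$

*Proof.* By the definition of the posterior, $\mathbb Ee^{|V|^2/2}=e^I$. Jensen's inequality gives $\operatorname{tr}A+|\mathbb EV|^2\le2I$. The step replaces $V$ by $V+aU$, so

$$
I'-I=-\log\mathbb Ee^{-Q},\qquad Q=aV\cdot U+\tfrac12a^2|U|^2,\qquad\mathbb EQ=(a+a^2/2)\operatorname{tr}A.
$$

Jensen's inequality gives the upper bounds in (7). The lower bound follows from

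$$
2Q=a|V|^2-a|\mathbb EV|^2+a(1+a)|U|^2\ge-2aI.
$$

For (8), use $|\mathbb EV|\le\sqrt{2\Lambda}$ and $|Q|\le a|U|(|V|+|U|)$. On $\{|V|^2\le8\Lambda\}$ these give $|Q|\le1$ and $Q^2\le50a^2\Lambda|U|^2$. On the complement they give $|Q|\le4a|V|^2\le|V|^2/10$, and so

$$
Q^2e^{|Q|}\le Ca^2e^{|V|^2/4}\le Ca^2e^{|V|^2/2-2\Lambda}.
$$

Thus $\mathbb E[Q^2e^{|Q|}]\le Ca^2(\Lambda\operatorname{tr}A+1)$. The first term of (8) is now controlled by

$$
-\mathbb EQ\le\log\mathbb Ee^{-Q}\le-\mathbb EQ+\mathbb E[Q^2e^{|Q|}].
$$

The second term is at most $a^2\operatorname{tr}(A^2)/2\le a^2\Lambda\operatorname{tr}A$. ∎

We will also use the following consequence. If $S'$ is drawn from $\pi_n(\cdot\mid\xi)$, then

$$
\mathbb E|S'-D_n(\xi)|\le\sqrt{2I_n(\xi)}/\tau_n.\tag{9}
$$

### A.2 Proof of Theorem 5.3, Part 1

Choose $C_1\ge16$ so large that, for all $d$ and $\varepsilon\le1/3$,

$$
2\log(\sqrt\Lambda/\varepsilon^2)\le\Lambda,\qquad 10\Lambda\,e^{L_d}(\tau_n+2)^de^{-\Lambda/32}\le\varepsilon.\tag{10}
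$$

The grid satisfies $(n-1)\log(1+a)=\log(\sqrt\Lambda/\varepsilon^2)$. Hence $a\le CL_d/N$ and $(n-1)a\le\Lambda$. By taking the constant in the hypothesis on $N$ large, we make $a\Lambda^2/K$ smaller than any prescribed constant. Since $K\le\Lambda$, the same holds for $a\Lambda$.

**Density ratio along a trajectory.** Let $\nu$ be any law on $\mathbb B$. We claim that, for $1\le k\le n$,

$$
I_k(\xi_k)\le\Lambda/4\quad\Longrightarrow\quad\Big|\log\frac{\rho_k}{p_k}(\xi_k)\Big|\le Ca\Lambda^2\le K/2.\tag{11}
$$

Follow the trajectory backward from $\xi_k$, and write $I_j,A_j$ for the values along it. If $I_{j+1}\le\Lambda/2$, then $I_j\le\Lambda$ by (7), and (8) gives

$$
I_{j+1}-I_j\ge\tfrac12a\operatorname{tr}A_j-Ca^2.
$$

The error terms sum to at most $Ca\Lambda\le1/4$. Backward induction therefore gives $I_j\le\Lambda/2$ for all $1\le j\le k$. Summing the last display gives $a\sum_j\operatorname{tr}A_j\le\Lambda$. By change of variables,

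$$
\log\frac{p_k}{\rho_k}(\xi_k)=\sum_{j=1}^{k-1}e_j,\qquad e_j=\log\det(\mathrm{Id}+aA_j)+I_j-I_{j+1}.\tag{12}
$$

Applying (8) to each term proves (11).

**Tails.** We have $I_k(\xi)\ge\operatorname{dist}(\xi,[-\tau_k,\tau_k]^d)^2/2$. Integrating one coordinate at a time gives $\int p_ke^{I_k/2}\le(\tau_k+2)^d$. Hence

$$
p_k\{I_k>\Lambda/16\}\le(\tau_n+2)^de^{-\Lambda/32}.
$$

To bound the same tail under $\rho_n$, place checkpoints at $1$, at $n$, and every $\lfloor1/(4a)\rfloor$ steps in between. There are at most $10\Lambda$ of them. By (7), $I$ at most doubles from one checkpoint to the next.

Consider the first checkpoint $k$ at which $I_k>\Lambda/16$. Either $k=1$, where $\rho_1=p_1$, or $I_k\le\Lambda/8$ and (11) applies. In both cases $\rho_k\le e^{K/2}p_k$ at the current point. A union bound and (10) give

$$
\rho_n\{I_n>\Lambda/16\}\le\varepsilon,\qquad p_n\{I_n>\Lambda/16\}\le\varepsilon.\tag{13}
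$$

**Fixed point.** Let $\mathcal K$ be the set of continuous functions $w:\mathbb B\to[e^{-K/2},e^{K/2}]$. For $w\in\mathcal K$ we have $|I_n-I_n^q|\le K\le\Lambda/16$, so

$$
\{I_n\le\Lambda/16\}\subseteq\mathcal G\subseteq\{I_n\le\Lambda/4\}.
$$

By (11), $\mathcal T$ maps $\mathcal K$ into itself. Its image is uniformly Lipschitz, because (5) convolves a uniformly bounded function with a fixed Gaussian.

If weights in $\mathcal K$ converge uniformly, then the step maps, their Jacobians and their inverses converge locally uniformly, and so $r_w$ converges pointwise. Dominated convergence and equicontinuity show that $\mathcal T$ is continuous in the uniform norm. Schauder's theorem now gives a fixed point.

**Accuracy.** We show that every $w\in\mathcal K$ satisfies

$$
\mathsf W_1(G(w),q)\le C\varepsilon+C\delta,\qquad\delta=\|\log w-\log\mathcal Tw\|_\infty.\tag{14}
$$

Since $\mathsf W_1\le2$, we may assume $\delta\le1$. The true first iterate $Z+\tau_1\int s\,d\nu$ is within total variation $\varepsilon$ of $p_1$. Starting from $p_1$ thus changes the output law by at most $2\varepsilon$ in $\mathsf W_1$.

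Draw $\xi_n\sim\rho_n$ and $S'\sim\pi_n(\cdot\mid\xi_n)$. By (9) and (13), $\mathbb E|S'-D_n(\xi_n)|\le3\varepsilon$. By Bayes' formula, the law of $S'$ is

$$
\mu(ds)=\mathbb E\Big[\frac{\rho_n}{p_n}(\tau_ns+Z)\Big]\nu(ds).
$$

The measure $\tilde\mu=\nu/\mathcal Tw$ satisfies $\|\mu-\tilde\mu\|_1\le\int_{\mathcal G^c}|\rho_n-p_n|\le2\varepsilon$. It is proportional to $(w/\mathcal Tw)\,q$, so its normalization has density in $[e^{-2\delta},e^{2\delta}]$ with respect to $q$. Therefore $\|\mu-q\|_1\le4\varepsilon+e^{2\delta}-1$, which proves (14). At a fixed point $\delta=0$. ∎

### A.3 Proof of Theorem 5.3, Part 2

We first bound the sensitivity of one term $e_j$ of (12), at a point where $I\le\Lambda$. Multiply $w$ by $e^{\theta g}$ with $\|g\|_\infty\le1$, and shift $\xi$ by $\zeta v$ with $|v|=1$. This reweights the posterior by $\omega=e^{\theta g(S)-\zeta v\cdot V}$. With $\mathbb E_\omega[\cdot]=\mathbb E[\omega\,\cdot]/\mathbb E\omega$ and $U=V-\mathbb E_\omega V$, the term becomes

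$$
e(a,\theta,\zeta)=\log\det(\mathrm{Id}+a\,\mathbb E_\omega UU^\top)+\log\mathbb E_\omega e^{-Q},\qquad Q=a(V+\zeta v)\cdot U+\tfrac12a^2\,U\cdot U.
$$

Extend this formula to complex arguments with $|a|\Lambda,\ |\theta|,\ |\zeta|\sqrt\Lambda<c_0$, using bilinear dot products. Put $Y=1+|V|^2/\Lambda$. Jensen's inequality gives $\mathbb Ee^{Y/2}\le e^{3/2}$.

The exponent of $\omega$ is at most $2c_0Y$ in modulus. For small $c_0$ we therefore have $|\mathbb E\omega-1|\le1/2$, $|U|^2\le C\Lambda Y$ and $|Q|\le Cc_0Y$. After decreasing $c_0$, both $|\mathbb E_\omega e^{-Q}-1|$ and the nuclear norm of $a\,\mathbb E_\omega UU^\top$ are at most $1/2$. Hence $e$ is holomorphic and bounded by $2$ on this polydisc.

Both $e$ and $\partial_ae$ vanish at $a=0$, so the Schwarz lemma gives $|e|\le C|a|^2\Lambda^2$. Cauchy's estimate at $\theta=\zeta=0$ then gives

$$
|\partial_\theta e|\le Ca^2\Lambda^2,\qquad|\partial_\zeta e|\le Ca^2\Lambda^{5/2}.
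$$

Now fix $\xi_n\in\mathcal G$ and differentiate its backward trajectory with respect to $\theta$. We obtain

$$
\dot\xi_{j+1}=(\mathrm{Id}+aA_j)\dot\xi_j+a\tau_j\operatorname{Cov}(S,g(S)),\qquad\dot\xi_n=0.
$$

The last term has norm at most $a\sqrt{\operatorname{tr}A_j}\le a\sqrt\Lambda$. Thus $|\dot\xi_j|\le na\sqrt\Lambda\le CL_d\sqrt\Lambda$. Summing over $j$ in (12),

$$
|\partial_\theta\log r_w(\xi_n)|\le Cna^2L_d\Lambda^3\le Cd^3L_d^6/N=\beta.
$$

Integrate along the segment from $\log w$ to $\log w'$ and use (5). This gives

$$
\|\log\mathcal Tw-\log\mathcal Tw'\|_\infty\le\beta\,\|\log w-\log w'\|_\infty\qquad(w,w'\in\mathcal K).
$$

By (11), $\|\log\mathcal T1\|_\infty\le Ca\Lambda^2\le\beta$. So $w_j$ satisfies (14) with $\delta\le\beta^{j+1}$. ∎

### A.4 Proof of Theorem 5.4

Set

$$
\kappa=\log(K/L)\le L,\qquad\chi=\frac{\kappa^2}{64(d+1)L}\le\frac\kappa4.
$$

By hypothesis, $\kappa$ exceeds any prescribed constant depending on $d$. Take $\tau_k=e^{(k-1)\chi}$ for $k\ge1$, and stop at the first $n$ with $\tau_n\ge\sqrt K/\varepsilon$. Then $1+a=e^\chi$, $\tau_n\le e^{2L}$ and $N=O_d(L^2/\kappa^2)$.

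**Large values of $I_n$ are unlikely.** We claim that, for every $\nu$ on $\mathbb B$, the sampler (3) satisfies

$$
\mathbb P\{I_n(\xi_n)>K/4\}\le2\varepsilon.\tag{15}
$$

Outside an event of probability $\varepsilon$ we have $|Z|=O_d(\sqrt L)$. In that case $|\xi_n|\le2e^{2L}$ and

$$
I_1\le(|Z|+2)^2/2\le B:=Le^{\kappa/2}.
$$

Consider such a trajectory with $I_n>K/4$. Let $\delta_k$ be the positive part of $\log\max(I_{k+1},B)-\log\max(I_k,B)$. Then $\delta_k\le2\chi$ by (7), and $\sum_k\delta_k\ge\log(K/(4B))\ge\kappa/4$.

If $\delta_k>0$, then $B\delta_k\le I_{k+1}-I_k\le e^\chi a\operatorname{tr}A_k$. Using $\det(\mathrm{Id}+aA_k)\ge1+a\operatorname{tr}A_k$ and concavity,

$$
\log\det(\mathrm{Id}+aA_k)\ge\log(1+Be^{-\chi}\delta_k)\ge\frac{\delta_k}{2\chi}\log(1+2\chi Be^{-\chi})\ge\frac{\delta_k\kappa}{8\chi}.
$$

The last step uses $2\chi L\ge1$ and $\chi\le\kappa/4$. The total log-Jacobian is therefore at least $\kappa^2/(32\chi)=(2d+2)L$.

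The density of $\xi_1$ is at most $1$. So the density of $\xi_n$ is at most $e^{-(2d+2)L}$ at the end of every such trajectory. These endpoints lie in a set of volume at most $4^de^{2dL}$. Their probability is at most $4^d\varepsilon^2\le\varepsilon$, which proves (15).

Let $\mu$ be the law of $S'\sim\pi_n(\cdot\mid\xi_n)$. By (9) and (15), $\mathsf W_1(G(w),\mu)\le5\varepsilon$. Since $\pi_n(E\mid\xi)\le e^{I_n(\xi)}\nu(E)$, we also have

$$
\nu(E)\le e^{-K/2}\quad\Longrightarrow\quad\mu(E)\le2\varepsilon+e^{-K/4}\le3\varepsilon.\tag{16}
$$

**Balancing the masses.** Partition $\mathbb B$ into $M=O_d(\varepsilon^{-d})$ cells of diameter at most $\varepsilon$. Let $E_1,\dots,E_m$ be the cells of $q$-mass at least $\varepsilon/M$. Together they have $q$-mass at least $1-\varepsilon$. For $y$ in the probability simplex of $\mathbb R^m$, put

$$
w_y=e^{-K/2}+(1-e^{-K/2})\sum_iy_i\frac{\mathbf 1_{E_i}}{q(E_i)}.
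$$

Then $\int w_y\,dq=1$ and $e^{-K/2}\le w_y\le M/\varepsilon\le e^{K/2}$.

The functions $F_i(y)=\mu_y(E_i)-q(E_i)$ are continuous and have sum at most $\varepsilon$. Brouwer's theorem gives a point $y$ equal to the Euclidean projection of $y-F(y)$ onto the simplex. At this point, $y_i>0$ implies $F_i(y)=\min_jF_j(y)\le\varepsilon/m$.

The union of all remaining cells has $\nu$-mass at most $e^{-K/2}$, and hence $\mu_y$-mass at most $3\varepsilon$ by (16). The cell masses of $\mu_y$ and $q$ are thus within total variation $4\varepsilon$. It follows that $\mathsf W_1(\mu_y,q)\le9\varepsilon$. ∎

### A.5 Proof of Theorem 5.5

We use laws on the first coordinate axis. The other coordinates do not affect the posterior, so we may take $d=1$. A *step* is an interval $[\tau_k,\tau_{k+1}]$, including the last, infinite one. Define

$$
\Pi(T)=\prod_{k:\tau_k<T}\big[1+\tau_k(\min(\tau_{k+1},T)-\tau_k)\big],\qquad\Gamma(T)=T^2/2-\log\Pi(T).
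$$

For a law on $[-1,1]$ we have $0\le D_k'\le\tau_k$. Thus $\xi_0\mapsto\xi_k$ is an increasing bijection with Lipschitz constant at most $\Pi(\tau_k)$, and $X$ is nondecreasing in $\xi_0$.

If $T\le T'$ lie in one step, then

$$
\Pi(T')/\Pi(T)\le1+T(T'-T)\le1+(T'^2-T^2)/2.\tag{17}
$$

Hence $\Gamma$ is nonnegative and nondecreasing. If $m$ steps meet $(T_0,T_1)$, then (17) and Jensen's inequality give

$$
\Gamma(T_1)\ge v-m\log(1+v/m),\qquad v=(T_1^2-T_0^2)/2.\tag{18}
$$

**Lemma A.2 (Capture at the midpoint).** Let $N\ge2$ and let $b$ be sufficiently large. Let $\nu$ have support $\{-1,0,1\}$, with $\nu(\pm1)\le e^{b^2/2}\nu(0)$. Let $\mathcal C=\{\xi_0:|X|\le1/2\}$, and let $|\mathcal C|$ be its length.

1. With $T=\sqrt{b^2+2}$, we have $|\mathcal C|\ge1/(T\,\Pi(T))$.
2. If every step meeting $[b-1,b+2]$ has length at most $b^{-1/2}$, then $|\mathcal C|\ge c\,e^{\Gamma(b-1)-b^2/2}$.

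*Proof.* The posterior odds of either outer atom against the middle one are at most

$$
O_k=\exp\big(\tau_k|\xi_k|+(b^2-\tau_k^2)/2\big).
$$

Hence $|D_k|\le O_k/(1+O_k)$. The condition $O_k\le1$ says that $\tau_k(\tau_k/2-|\xi_k|)\ge b^2/2$. Under it, $|D_k|\le1/2$, so neither factor on the left decreases at the next step. The condition therefore persists and forces $|X|\le1/2$.

For $M\in\{1,b/120\}$ put $b_M^2=b^2-2\log M$ and $T_M^2=b_M^2+2$. Let $i$ be the first index with $\tau_i\ge T_M$, and suppose for now that $\tau_i<\infty$. The condition $O_i\le M$ defines a centered interval of values of $\xi_i$, of length

$$
\tau_i-b_M^2/\tau_i\ge\tau_i-b_M\ge\frac{1+T_M(\tau_i-T_M)}{T_M}.
$$

By (17), its preimage in $\xi_0$ has length at least

$$
\frac1{T_M\Pi(T_M)}=\frac{M}{eT_M}\,e^{\Gamma(T_M)-b^2/2}.\tag{19}
$$

Taking $M=1$ proves part 1 when $\tau_i<\infty$. Otherwise $0<\tau_n<T$, and $X$ maps $\mathbb R$ onto $(-1,1)$ with Lipschitz constant at most $T\,\Pi(T)$. Part 1 follows in this case too.

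For part 2 take $M=b/120$. Then $T_M\in[b-1,b]$ and $\tau_i\le T_M+b^{-1/2}$. By (19), it suffices to show that $O_i\le M$ forces $O_k\le1$ for some $k\ge i$. Suppose instead that $O_k>1$ at every grid point of $[\tau_i,\tau_i+1]$.

We have $|\xi_i|\le\tau_i-b_M\le1$. At these grid points, therefore, $|\xi_k|\le2$ and $y_k:=\tau_k-|\xi_k|\ge b/2$. Put

$$
P_k=e^{(b^2-y_k^2)/2}=O_ke^{-\xi_k^2/2}\in[e^{-2}O_k,\,O_k].
$$

A step of length $h$ in this window increases $y_k$ by at least $h/(1+O_k)\ge h/(2e^2P_k)$. Consequently,

$$
P_{k+1}\le P_k\exp\Big(-\frac{bh}{30P_k}\Big)\le P_k-\frac12\min\Big(P_k,\frac{bh}{30}\Big).
$$

The sequence $P_k$ starts at or below $b/120$ and stays above $e^{-2}$. At most $\log_2b$ steps can halve it. The other steps reduce it by at least $bh/60$, so their total length is at most $1/2$. But the steps inside the window have total length at least $1-b^{-1/2}$. For large $b$ this exceeds $1/2+b^{-1/2}\log_2b$, a contradiction. ∎

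**The instance.** Put $H=L/10$, $p=e^{-H}$ and $J=\lfloor H/\log2\rfloor$. The context $j$ is uniform on $\{0,\dots,J\}$, and

$$
q_j=p\,\delta_0+\frac{1-p}2\big(\delta_{-2^{-j}}+\delta_{2^{-j}}\big).
$$

Suppose that a grid and weights of range $e^K$ achieve expected regret at most $\varepsilon$. For the loss (6), regret is one eighth of the sum of the squared errors in the first two moments. In every context, both errors are then at most $\sqrt{8(J+1)\varepsilon}$. For small $\varepsilon$ this is at most $\varepsilon^{3/10}\le p\,4^{-J}$.

Rescale context $j$ by $2^j$. This gives a law on $\{-1,0,1\}$ sampled on the grid $(2^{-j}\tau_k)$, whose functions we denote by $\Pi_j,\Gamma_j$. The rescaled output satisfies $|\mathbb EX|\le p$ and $\mathbb E(1-X^2)\le2p$. It follows that $\mathbb P\{|X|\le1/2\}\le3p$ and $\mathbb EX_\pm\ge(1-3p)/2$. Each of the events $\{X>1/2\}$ and $\{X<-1/2\}$ therefore has probability at least $1/2-3p\ge1/4$.

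In particular $N\ge2$. By monotonicity, $\mathcal C\subseteq[-1,1]$, where the Gaussian density exceeds $0.24$. Thus

$$
|\mathcal C|\le13e^{-H}.\tag{20}
$$

Lemma A.2 applies with $b^2/2=H+K$. Its first part gives, for every $j$,

$$
\log\Pi_j(T)\ge H-\log(13T),\qquad\text{equivalently}\qquad\Gamma_j(T)\le K+1+\log(13T).\tag{21}
$$

**Counting steps.** Let $\bar K=\max(K,L)$ and $\kappa=\log(e\bar K/L)$. We may assume $\kappa\le c_1L$ for a small constant $c_1$, since otherwise $\Phi$ is bounded. Put $T_0=\sqrt{H/2}$. Put $T_1=T$ if $K>L$, and $T_1=b-1$ if $K\le L$.

In both cases $\log\Pi_j(T_1)\ge H/2$. In the first case this follows directly from (21). In the second, replacing $T$ by $b-1$ lowers $\log\Pi_j$ by at most $b+1=O(\sqrt L)$.

Let $m_j$ be the number of steps of grid $j$ that meet $(T_0,T_1)$, and let $v=(T_1^2-T_0^2)/2\le2\bar K$. Then (18) gives

$$
m_j\log(1+2\bar K/m_j)\ge H/4.
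$$

The left side increases with $m_j$. At $m_j=cL/\kappa$ it is at most $cL(2+\log(2/c))$, which is below $H/4$ for small $c$. Hence $m_j\ge cL/\kappa$.

In the original grid, the window $2^j(T_0,T_1)$ contains $m_j-1\ge m_j/2$ grid points, provided $c_1$ is small enough. Since $T_1/T_0\le e^{C\kappa}$, at least $cL/\kappa$ of the windows with $j<J$ are pairwise disjoint. Therefore

$$
N\ge\frac{cL}\kappa\min_{j<J}m_j.\tag{22}
$$

This gives $N\ge cL^2/\kappa^2$, which proves the theorem for $K>L$.

**The case $K\le L$.** Now $\kappa=1$, $b\asymp\sqrt L$ and $v\asymp L$. We claim that $\Gamma_j(b-1)\le2K+C$ for every $j<J$. If $K\ge\log b$, this follows from (21).

Let $K<\log b$. Suppose that a step of grid $j$ meets $[b-1,b+2]$ and is longer than $b^{-1/2}$. Then a step of grid $j+1$ contains an interval of length $b^{-1/2}/2$ inside $[b/2-1,b/2+2]$. Applying (18) to this interval with $m=1$ gives $\Gamma_{j+1}(T)\ge c\sqrt b$. This contradicts (21), whose right side is $O(\log b)$. So part 2 of Lemma A.2 applies, and together with (20) it proves the claim.

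We already know that $m_j\ge cL$, so $v/m_j\le C$. By (18) and the inequality $y-\log(1+y)\ge y^2/(2+2y)$,

$$
2K+C\ge\Gamma_j(b-1)\ge cL^2/m_j.
$$

Since $K\ge\log2$, we get $m_j\ge cL^2/K$. Now (22) gives $N\ge cL^3/K$. ∎

### A.6 Proof of Theorem 5.1

The lower bound is Theorem 5.5. For the upper bound, use (1) in each context, with $\varepsilon$ reduced by a constant factor. Theorem 5.3 covers $K\le L$, and Theorem 5.4 covers $C_dL\le K\le1/\varepsilon$. Their grids do not depend on $q$, so one grid serves all contexts. The two remaining ranges of $K$ follow because $N_d(\varepsilon,W)$ is nonincreasing in $W$.

The weights can be chosen measurably in $x$. The error $\mathsf W_1(G(w),q)$ is Borel in $q$ and continuous in $w$ for the uniform norm. Our weights are continuous, or constant on the cells of a fixed partition, and both classes are separable. In each context, take the first member of a countable dense family of admissible weights whose error is below twice the stated bound. ∎

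### A.7 Proof of Proposition 5.2

Use one context. Let $q$ be $\mathcal N(0,\sigma^2)$ conditioned on $[-1,1]$, placed on the first axis, with $\sigma^2=1/(2L)$. Then $\mathbb E|S|\ge\sigma\sqrt{2/\pi}\,(1-\varepsilon)$.

Conditioning a Gaussian on an interval does not increase its variance. Hence $0\le D_k'\le\tau_k\sigma^2/(1+\sigma^2\tau_k^2)$. Write $\sigma\tau_k=\tan\vartheta_k$, so that $\vartheta_0=0$ and $\vartheta_N=\pi/2$. Step $k<n$ has derivative at most

$$
\cos(\vartheta_{k+1}-\vartheta_k)\,\frac{\cos\vartheta_k}{\cos\vartheta_{k+1}},
$$

and $D_n'\le\sigma\sin\vartheta_n\cos\vartheta_n$. So $X$ is an odd function of $Z$ with Lipschitz constant at most

$$
\sigma\prod_{k<N}\cos(\vartheta_{k+1}-\vartheta_k)\le\sigma e^{-\pi^2/(8N)}\le\sigma\Big(1-\frac1{2N}\Big).
$$

Here we used $\cos y\le e^{-y^2/2}$ and the Cauchy–Schwarz inequality.

Offer two actions, one with loss $|s|$ and one with constant loss $\mathbb E|S|-2\varepsilon$. The first has regret $2\varepsilon$, and the solver selects it unless $\mathbb E|X|\ge\mathbb E|S|-2\varepsilon$. Regret at most $\varepsilon$ therefore requires $\sigma\sqrt{2/\pi}/(2N)\le3\varepsilon$. ∎

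### A.8 Proof of Proposition 6.1

Let $r=1+\gamma/(1-\alpha)$. Put $k(s)=r$ if $-s\cdot z^\star>u^\star$, and $k(s)=1$ otherwise. Almost surely $\nabla_s\ell=-k(s)z^\star$. Since $\lambda=1/(r|z^\star|^2)$, checking both values of $k$ gives

$$
w=1+k^2/r=(1+1/r)\,k.
$$

Because $q$ has a density and $z^\star\ne0$, the expected loss is differentiable at $(z^\star,u^\star)$. Optimality in $u$ gives $\mathbb P\{k(S)=r\}=1-\alpha$, so $\mathbb Ek(S)=1+\gamma$. By (3), the one-step output is the constant $m=\mathbb E[k(S)S]/(1+\gamma)$.

The solver therefore minimizes $-(1+\gamma)\,m\cdot z+\eta|z|^2$. Its gradient at $z^\star$ is $-\mathbb E[k(S)S]+2\eta z^\star$, which equals the $z$-gradient of the true expected loss. Thus $z^\star$ satisfies the first-order condition of this strictly convex problem and is its unique solution. ∎

## B Limitations

All results concern exact population velocities and exact expectations in the downstream solver. The weights depend on the data law. We give no sample or running-time bound for computing them, and Theorem 5.4 is an existence result. The constants in Theorem 5.1 depend on the dimension, and we do not claim that the factor $d^2$ in Theorem 5.3 is optimal. The lower bound uses the fact that contexts share a grid, so a grid tuned to each context might need fewer steps. For $1<W<2$, our bounds match only up to a factor depending on $W$.
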